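# The Size of Two-Layer Networks with Binary Weights versus the Order of the Function Computed

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden unit whose weights are all $\pm1$ cannot disconnect an input. We study what this costs a fully connected two-layer threshold network that has $\pm1$ weights in both layers and must be correct on all of $\{\pm1\}^N$. For a fixed nonconstant Boolean function of order (threshold degree) $D$, padded with irrelevant inputs, the number of hidden units needed is between $\Omega(N^{D/2})$ and $O(N^{D/2+1})$. The best margin is $\Theta(N^{-D/2})$. If a fixed positive error rate is tolerated, $O(\sqrt N)$ units suffice at every order. For functions of at most $N^{1/2-\delta}$ inputs, we determine the size up to a polynomial.

We then compare these networks with ternary networks, in which a zero weight is allowed. The hardest read-once DNF expressions need $2^{N^{1/3+o(1)}}$ binary hidden units. The hardest ternary networks with two hidden units need $N^{\Theta(\log N)}$. With arbitrary activation functions and real output weights, the parity of $k$ of the $N$ inputs needs exactly $2^{\min(k,N-k)}$ binary hidden units, whereas one ternary unit computes it.

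## 1 Introduction

Binary and ternary weights are the two simplest choices for a network built in hardware. Counting arguments hardly distinguish them, since one carries $1$ bit per connection and the other $\log_2 3$ bits. They differ in that a binary unit responds to every input, relevant or not.

Ji and Psaltis (1992) bounded the capacity and the VC-dimension of two-layer networks with $\pm1$ weights and integer thresholds. To compare their bounds with those of Littlestone (1988), they remarked that such networks implement all DNF expressions. The usual implementation has one hidden unit per term, but it puts zero weights on the variables absent from that term. This raises the question we consider: *how many hidden units does a binary network need in order to ignore inputs?*

The answer is governed by the order of the function, in the sense of Minsky and Papert (1969). Let $H_N(f)$ be the number of hidden units needed to compute $f$ without error when there are $N$ inputs in all. For a fixed nonconstant $f$ of order $D$, we show that

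$$c_fN^{D/2}\le H_N(f)\le C_fN^{D/2+1}. \tag{1}$$

The method also applies when $f$ grows with $N$. It gives a monotone DNF expression with $m=\lfloor N^{1/3}/32\rfloor$ terms that needs at least $2^{m-2}$ hidden units.

Binary two-layer networks compute every Boolean function if their size is unrestricted (Yayla et al., 2021). The standard lower bounds for depth-two threshold circuits, such as those of Hajnal et al. (1993), apply to ternary networks too, so they do not separate the two models. We know of no earlier superpolynomial separation between them.

## 2 A Relationship Between the Size and the Order

### 2.1 Definitions

Let $\operatorname{sgn}u=1$ for $u>0$ and $\operatorname{sgn}u=-1$ otherwise. A *binary network* with $L$ hidden units computes $\operatorname{sgn}F(z)$ on $\{\pm1\}^N$, where

$$F(z)=\sum_{l=1}^L\alpha_l\operatorname{sgn}(w_l\cdot z-t_l). \tag{2}$$

Here $\alpha_l=\pm1$, $w_l\in\{\pm1\}^N$, and $t_l$ is an integer in $[-N,N]$. A unit with $t_l=N$ is constant. In a *ternary network*, $w_l\in\{0,\pm1\}^N$.

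Write $z=(x,y)$, with $k$ relevant inputs $x$ and $n=N-k$ irrelevant inputs $y$. Throughout, $f:\{\pm1\}^k\to\{\pm1\}$ is nonconstant. We define $H_N(f)$ as the least $L$ for which a binary network outputs $f(x)$ at every $(x,y)$. The *margin* of such a network is

$$\gamma=\frac1L\min_{x,y}f(x)\Big(F(x,y)-\frac12\Big).$$

Since $F$ is an integer, $\gamma\ge 1/(2L)$.

The *order* of $f$ is the least degree of a real polynomial $p$ with $f=\operatorname{sgn}p$. By shifting, scaling and rounding, such a $p$ can be given integer coefficients and made to satisfy $fp\ge1$. Polynomials on the cube are written as $p=\sum_Tp_Tx_T$, where $x_T=\prod_{i\in T}x_i$, and we put $\|p\|=\sum_T|p_T|$.

We write $d$ for Hamming distance and $|x|$ for the number of entries of $x$ equal to $-1$. For a sequence $g$, put $Sg(s)=g(s+1)$ and $\Delta=S-1$.

### 2.2 The Effect of Irrelevant Inputs

Let $\bar F(x)$ be the average of $F(x,y)$ over all $y$. The irrelevant inputs add noise of size $\sqrt n$ to every hidden unit, and this makes $\bar F$ close to a polynomial.

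**Lemma 1** *Let $n,D\ge1$. For every binary network with $L$ hidden units there is a polynomial $q$ of degree less than $D$ such that, for all $x$,*

$$|\bar F(x)-q(x)|\le L\Big(\frac{4D}{n}\Big)^{D/2}\frac{(|x|+D)^D}{D!}. \tag{3}$$

*If $D\le k$, the right side is at most $L\,(4ek/\sqrt{nD})^D$.*

*Proof.* It suffices to treat one unit, with weights $(u,v)$ on $(x,y)$. It outputs $+1$ exactly when $d(u,x)+d(v,y)\le\tau$, for some integer $\tau$. For uniform $y$, the variable $Y=d(v,y)$ is binomial with parameters $n$ and $\frac12$. The average output is therefore $G(d(u,x))$, where $G(s)=2\Pr(Y\le\tau-s)-1$.

We have $\Delta G(s)=-2\Pr(Y=\tau-s)$. Fourier inversion gives, for every integer $s$,

$$|\Delta^DG(s)|\le\frac1\pi\int_{-\pi}^{\pi}\Big|2\sin\frac\theta2\Big|^{D-1}\cos^n\frac\theta2\,d\theta
\le\frac1\pi\int_{\mathbb R}|\theta|^{D-1}e^{-n\theta^2/8}\,d\theta .$$

The last expression equals $\pi^{-1}\Gamma(D/2)(8/n)^{D/2}$, which is at most $(4D/n)^{D/2}$.

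Let $s_0=d(u,\mathbf 1)$ and $h=d(u,x)-s_0$. Then $h$ is an affine function of $x$ with $|h|\le|x|$. Take $q=\sum_{j<D}\binom hj\Delta^jG(s_0)$. The remainder $R(h)=G(s_0+h)-q$ satisfies $\Delta^jR(0)=0$ for $j<D$, and $\Delta^DR(h)=\Delta^DG(s_0+h)$. Summing $D$ times from $0$, in either direction, gives

$$|R(h)|\le\Big|\binom hD\Big|\,\sup_s|\Delta^DG(s)| .$$

Since $|\binom hD|\le(|h|+D)^D/D!$, this proves (3). The last assertion follows from $|x|+D\le2k$ and $D!\ge(D/e)^D$. ∎

### 2.3 Building Polynomials from Binary Units

**Lemma 2** *Let $Q(z)=c+\sum_ig_i(d(w_i,z))$, where $c$ is an integer, the $g_i$ are integer sequences, and $w_i\in\{\pm1\}^N$. Call*

$$V=\sum_i\sum_{s=0}^{N-1}|\Delta g_i(s)|$$

*the cost of this expression. If $\operatorname{sgn}Q$ is nonconstant, some binary network with at most $2V$ hidden units has $F=2Q$.*

*Proof.* We have $g(d)=g(N)-\sum_{s=0}^{N-1}\Delta g(s)\,1[d\le s]$, and

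$$2\cdot1[d(w,z)\le s]=1+\operatorname{sgn}\big(w\cdot z-(N-2s-1)\big).$$

So $2Q$ is a signed sum of $V$ units plus an integer $c'$. Since $2Q$ takes both a positive and a nonpositive value, $|c'|\le V$. Constant units supply $c'$. ∎

Our constructions use a discrete form of the classical polarization identity. For $T\subseteq K\subseteq\{1,\dots,k\}$, any sequence $g$ and any integer $b$,

$$\sum_{u\in\{\pm1\}^K}u_T\,g\big(d(u,x|_K)+b\big)=x_T\,\big[(1-S)^{|T|}(1+S)^{|K|-|T|}g\big](b). \tag{4}$$

Indeed, summing over $u_i$ produces the operator $x_i(1-S)$ if $i\in T$, and $1+S$ otherwise. We take $b$ to be the distance of the inputs outside $K$ from a fixed sign vector. The left side then has the form required in Lemma 2.

First take $K=T$, $|T|=j\ge1$ and $g(s)=(-1)^j\binom sj$. The right side of (4) is exactly $x_T$, and the cost is $2^j\binom Nj\le2N^j$. Hence, for every $k\le N$ and every integer polynomial $p$ with $f=\operatorname{sgn}p$,

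$$H_N(f)\le4\,\|p\|\,N^{\deg p}. \tag{5}$$

Next take $K=\{1,\dots,k\}$. Fix an integer polynomial $p$ of degree $D$, a vector $v\in\{\pm1\}^n$ and a finitely supported integer sequence $g$. For each monomial $x_T$ of $p$, apply (4) to the sequence $(1-S)^{D-|T|}(1+S)^{|T|}g$. Adding the results with coefficients $p_T$ gives

$$Q_{v,g}(x,y)=p(x)\cdot(\Lambda g)\big(d(v,y)\big),\qquad \Lambda=(1-S)^D(1+S)^k, \tag{6}$$

at cost at most $2^{k+D}\|p\|\sum_{s\in\mathbb Z}|\Delta g(s)|$. The irrelevant inputs now enter only through a scalar factor. It remains to make a sum of such factors positive.

### 2.4 A Relationship between $H_N(f)$ and the Order

**Theorem 1** *Let $f$ have order $D$, and let $n\ge1$. Every binary network computing $f$ has margin at most $(4ek/\sqrt{nD})^D$, and*

$$H_N(f)\ge\frac12\Big(\frac{\sqrt{nD}}{4ek}\Big)^D. \tag{7}$$

*Conversely, for fixed $f$ and $N\to\infty$, some binary network computes $f$ with $O(N^{D/2+1})$ hidden units and margin $\Omega(N^{-D/2})$. For fixed $f$ of order one, $H_N(f)=\Theta(N)$.*

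*Proof.* Averaging over $y$ gives $f(\bar F-\frac12)\ge\gamma L$. Since $D\le k$, the last assertion of Lemma 1 applies. If $\gamma>(4ek/\sqrt{nD})^D$, then $f=\operatorname{sgn}(q-\frac12)$ with $\deg q<D$, which is impossible. Inequality (7) follows from $\gamma\ge1/(2L)$.

For the converse, fix an integer polynomial $p$ of degree $D$ with $fp\ge1$. Fix also a smooth, compactly supported function $\phi$ equal to $(-t)^D/D!$ on $[-1,1]$. For some constant $A\ge1$,

$$(-1)^D\phi^{(D)}(t)\ge1-At^2\quad\text{for all real }t.$$

Put $\sigma=\sqrt{2An}$, and let $g(s)$ be a nearest integer to $2^{D+1}\sigma^D\phi((s-n/2)/\sigma)$. The support of $g$ has length $O(\sigma)$, and $\sum_s|\Delta g(s)|=O(\sigma^D)$.

A $D$th difference is an average of $D$th derivatives, and rounding changes $\Lambda g$ by at most $2^{k+D-1}$. Therefore

$$\Lambda g(b)\ge2^{k+D+1}\Big(1-\frac{(|b-n/2|+2k)^2}{2n}\Big)-2^{k+D-1}. \tag{8}$$

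Let $n'$ be the power of two in $[n,2n)$. Let $v$ run over the rows of a Hadamard matrix of order $n'$, restricted to its first $n$ columns. The columns are orthogonal, so for every $y$ the average of $(v\cdot y)^2$ over these rows is $n$.

For $b=d(v,y)$ we have $(|b-n/2|+2k)^2\le\frac12(v\cdot y)^2+8k^2$. When $n\ge16k^2$, the average of this quantity is at most $n$, so the average of the right side of (8) is at least $1$. Thus $Q=\sum_vQ_{v,g}$ satisfies $fQ\ge n'$ everywhere. Its cost is $O(n'\sigma^D)=O(N^{D/2+1})$. Lemma 2 gives the stated size and margin.

Finally let $D=1$. Inequality (5) gives $H_N(f)=O(N)$. For the lower bound, choose adjacent $x,x'$ with $f(x)\ne f(x')$. For every $y$, some unit must distinguish $(x,y)$ from $(x',y)$. A unit with weights $(u,v)$ does so for at most one value of $v\cdot y$. Hence $L$ hyperplanes with all coefficients nonzero cover $\{\pm1\}^n$. Every such cover has at least $n/2$ hyperplanes (Ivanisvili, Klein and Vershynin, 2023). ∎

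When $f$ varies with $N$, the coefficients of the polynomial matter as well as its degree. Let $B_N(f)$ be the minimum of $\|p\|N^{\deg p}$ over integer polynomials with $f=\operatorname{sgn}p$. The next theorem shows that, when most inputs are irrelevant, construction (5) is optimal up to a polynomial.

**Theorem 2** *For every $\delta>0$ there is $c>0$ such that, for all large $N$ and every $f$ of $k\le N^{1/2-\delta}$ inputs,*

$$B_N(f)^c\le H_N(f)\le4B_N(f). \tag{9}$$

*Proof.* The upper bound is (5). Let $L=H_N(f)$. For large $N$ we have $4ek/\sqrt n\le N^{-\delta/2}$, and $L\ge2$ by (7). Let $r$ be the least positive integer with $N^{\delta r/2}\ge4L$, and put $M=N^{r-1}\le(4L)^{2/\delta}$.

Some polynomial $q$ of degree less than $r$ is everywhere within $\frac14$ of $\bar F$. For $r\le k$ this follows from Lemma 1, and for $r>k$ we take $q=\bar F$. Then $f(q-\frac12)\ge\frac14$. The multilinear polynomial $q-\frac12$ has at most $(k+1)^{r-1}\le M$ nonzero coefficients. Each is bounded in absolute value by $\max|q-\frac12|\le L+1$.

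Round the coefficients of $4M(q-\frac12)$ to integers. This changes its values by at most $M/2$, so the resulting polynomial $p$ has sign $f$. Also $\|p\|\le9M^2L$. Hence

$$B_N(f)\le9M^3L\le9L(4L)^{6/\delta},$$

which is at most a fixed power of $L$. ∎

### 2.5 The Effect of an Error Tolerance

The statistical capacity allows a fraction $\epsilon$ of errors. With the same allowance here, the order disappears from the exponent.

**Theorem 3** *Fix $f$ and $0<\epsilon<1$. For all large $N$ and every distribution on $\{\pm1\}^N$, some binary network with $O_{f,\epsilon}(\sqrt N)$ hidden units disagrees with $f$ with probability at most $\epsilon$. For the uniform distribution and $\epsilon\le2^{-k-1}$, at least $\sqrt n/2$ units are necessary.*

*Proof.* Take $p$ as in the proof of Theorem 1, an integer $R$ to be chosen, and $s_0=\lfloor n/2\rfloor$. Let $g(s)=(-1)^D\binom{s-s_0}{D}$ for $s_0\le s\le s_0+R+2k$, and $g(s)=0$ otherwise. Then $\Lambda g=2^k$ on $I=[s_0,s_0+R]$. Outside $I$ it vanishes, except at no more than $4k$ exceptional points.

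Let $\beta=2^{-n}\binom n{s_0}=\Theta(n^{-1/2})$. Choose $J=\lceil2\ln(2/\epsilon)/(R\beta)\rceil$ independent uniform vectors $v$, and fix any input $(x,y)$. For large $n$, the distance $d(v,y)$ takes each value in $I$ with probability at least $\beta/2$. So all $J$ distances miss $I$ with probability at most $\epsilon/2$.

Some distance is exceptional with probability at most

$$4k\beta J\le 8k\ln(2/\epsilon)/R+4k\beta .$$

This is at most $\epsilon/2$ if $R$ is a large constant and $n$ is large. Outside these two events, $\sum_vQ_{v,g}$ has sign $f(x)$. Its cost is $O(J)=O(\sqrt N)$. Averaging over the input distribution gives one choice of the vectors with error at most $\epsilon$. Apply Lemma 2, or use a single unit if the sign is constant.

For the lower bound, take adjacent $x,x'$ with different values of $f$. Each unit distinguishes $(x,y)$ from $(x',y)$ for a fraction at most $\beta\le n^{-1/2}$ of the $y$. The error is therefore at least $2^{-k}(1-L/\sqrt n)$. ∎

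## 3 Bounds for Functions Computed by Small Ternary Networks

We now apply these methods to DNF expressions and to networks with two hidden units. Separate arguments then give fully exponential bounds for counting functions.

### 3.1 Bounds for DNF Expressions

Let $+1$ stand for true. A DNF expression with $m$ terms has a ternary network with $2m$ hidden units: one for each term, and $m$ constant ones. The expression is *read-once* if no variable occurs twice.

#### 3.1.1 A Lower Bound

Let $f_m$ be the OR of $m$ ANDs on disjoint blocks of $4m^2$ variables. Up to negations, this is the "one-in-a-box" predicate of Minsky and Papert (1969).

**Theorem 4** *If $N\ge8m^3$, then*

$$H_N(f_m)\ge\frac14\Big(\frac{N}{8192\,m^3}\Big)^{m/2}. \tag{10}$$

Here $k$ may be proportional to $N$, so (7) is not enough. We use (3) together with a signed measure concentrated where $|x|=O(m^2)$. Its one-variable factor follows Špalek (2008), and its product form follows Sherstov and Wu (2019). A concentrated measure for this predicate also appears in Bun and Thaler (2021). We verify all the properties needed.

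*Proof.* Let $Z=\{0,1\}\cup\{4j^2:1\le j\le m\}$. For $a\in Z$, let $\psi(a)$ be proportional to $\prod_{b\in Z\setminus\{a\}}(a-b)^{-1}$, normalized by $\psi(0)=1$. These are the coefficients of a divided difference on $m+2$ points. Hence $\sum_a\psi(a)a^i=0$ for $0\le i\le m$. Direct calculation gives

$$-\psi(1)=\prod_{j=1}^m\frac{4j^2}{4j^2-1}\le\frac\pi2,$$

$$|\psi(4j^2)|=\frac2{4j^2-1}\cdot\frac{(m!)^2}{(m-j)!\,(m+j)!}\le\frac{2e^{-j^2/(2m)}}{4j^2-1}.$$

The last inequality holds because the ratio of factorials is $\prod_{i=1}^j(1-\frac j{m+i})$. Since $\sum_{j\ge1}2/(4j^2-1)=1$,

$$\sum_a|\psi(a)|\,e^{a/(8m)}\le1+\frac\pi2e^{1/8}+1<4. \tag{11}$$

Write $\psi=\delta_0+\nu-\mu$, where $\delta_0$ is the unit mass at $0$, and $\nu,\mu$ are the positive and negative parts of $\psi$ on $Z\setminus\{0\}$. Since $\psi(1)<0$, the total mass $\rho$ of $\nu$ is at most $1$. The total mass of $\mu$ is $1+\rho$. On $Z^m$ define

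$$\Psi=(\delta_0+\nu)^{\otimes m}-(\nu-\rho\delta_0)^{\otimes m}-\mu^{\otimes m},$$

and write $|a|=a_1+\dots+a_m$. This measure has three properties.

1) *It annihilates polynomials of degree less than $m$.* The measures $\delta_0+\nu$ and $\mu$ have equal moments up to order $m$, so the first and third terms cancel. Every monomial of degree less than $m$ omits a variable. Since $\nu-\rho\delta_0$ has total mass zero, the second term contributes nothing.

2) *It is nonnegative where some $a_j=0$, it is nonpositive elsewhere, and $\sum|\Psi|\ge2$.* At a point with $i\ge1$ zero coordinates, $\Psi=(1-(-\rho)^i)\prod_{a_j>0}\nu(a_j)\ge0$. At all other points $\Psi=-\mu^{\otimes m}$. The negative part has mass at least $1$, and the total mass is zero.

3) *It satisfies $\sum_a|\Psi(a)|e^{|a|/(8m)}\le3\cdot4^m$.* Each of the three one-variable measures is bounded in absolute value by $|\psi|$, so (11) applies.

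Now take a network with $L$ hidden units computing $f_m$. Let $\langle\cdot\rangle_a$ denote the average over those $x$ that have exactly $a_j$ false variables in block $j$, for every $j$. Such an $x$ has $|x|=|a|$, and $f_m(x)=1$ exactly when some $a_j=0$.

Take $q$ from Lemma 1 with $D=m$. Then $\langle q\rangle_a$ is a polynomial in $a$ of degree less than $m$. Indeed, the blocks are independent, and $i$ specified variables of block $j$ are all false with probability $\binom{a_j}i/\binom{4m^2}i$, which has degree $i$ in $a_j$.

Properties 2 and 1, followed by (3), give

$$1\le\sum_a\Psi(a)\Big\langle\bar F-\frac12\Big\rangle_a=\sum_a\Psi(a)\langle\bar F-q\rangle_a
\le L\Big(\frac{4m}n\Big)^{m/2}\sum_a|\Psi(a)|\frac{(|a|+m)^m}{m!}.$$

We have $t^m/m!\le(8m)^me^{t/(8m)}$ for $t\ge0$. By property 3, the right side is at most $3e^{1/8}L\,(4096m^3/n)^{m/2}$. Since $n\ge N/2$ and $3e^{1/8}<4$, we obtain (10). ∎

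#### 3.1.2 An Upper Bound

**Theorem 5** *Every DNF expression with $m$ terms on at most $N$ inputs has $H_N\le N^{O(m)}$. If it is read-once, then also $H_N\le\exp(O(N^{1/3}\log^2N))$.*

*Proof.* Let $a_j(x)$ count the false literals of term $j$. Then $2a_j$ is an integer polynomial of degree one with $\|2a_j\|\le2N$. Applying (5) to $1-\prod_j2a_j$ gives the first bound.

For the second bound we use Chebyshev polynomials $T_h$, as in Klivans and Servedio (2004). Put $r=\lceil N^{2/3}\rceil$, and call a term long if it has more than $r$ literals. There are at most $N^{1/3}$ long terms and at most $N$ terms in all.

Let $C(a)=T_h(1+(1-a)/r)$. Then $|C(a)|\le1$ for $1\le a\le r$. For some $h=O(\sqrt r\log N)$ we also have $C(0)\ge\frac12(1+\sqrt{2/r})^h\ge2N+2$. Put

$$U=\sum_{j\text{ short}}C(a_j)-N-1,\qquad p=(2r)^h\Big(1+2U\prod_{j\text{ long}}2a_j\Big).$$

We have $U\ge1$ if a short term is true, and $U\le-1$ otherwise. The product is zero if a long term is true, and at least $1$ otherwise. So $p$ has the required sign. It has integer coefficients, degree $O(N^{1/3}\log N)$ and norm $N^{O(N^{1/3}\log N)}$. Now apply (5). ∎

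We can now combine the two bounds. For fixed $\delta>0$ and $m\le N^{1/3-\delta}$, the hardest expressions with $m$ terms need $N^{\Theta(m)}$ hidden units. The choice $m=\lfloor N^{1/3}/32\rfloor$ in (10) gives $H_N(f_m)\ge2^{m-2}$, and therefore

$$\max_{f\text{ a read-once DNF}}H_N(f)=2^{N^{1/3+o(1)}}. \tag{12}$$

### 3.2 Bounds for Networks with Two Hidden Units

By (5), one ternary threshold unit can be replaced by $O(N^2)$ binary ones. Two ternary units can already require a superpolynomial number.

**Theorem 6** *The maximum of $H_N(f)$, over the functions computed by ternary networks with $N$ inputs and two hidden units, is $N^{\Theta(\log N)}$.*

*Proof.* Such a network computes the AND of two threshold functions. Sherstov (2013) proved that the AND of two majorities on disjoint sets of $r$ variables has order $\Omega(\log r)$. With $r$ odd and $r\sim N^{1/3}$, inequality (7) gives the lower bound.

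For the upper bound we use the rational approximation of Beigel, Reingold and Spielman (1995). Write the two signed units as $\operatorname{sgn}\ell_1$ and $\operatorname{sgn}\ell_2$, where $\ell_i=\alpha_i(2(w_i\cdot z-t_i)-1)$. Then $1\le|\ell_i|\le2^h$ for some $h=O(\log N)$. Put

$$A(t)=\prod_{i=0}^h(t+2^i)^2,\qquad R(t)=\frac{A(t)-A(-t)}{A(t)+A(-t)}.$$

For $1\le t\le2^h$, every factor of $A(-t)/A(t)$ is at most $1$, and one of them is at most $1/9$. So $R$ is odd, and $\frac45\le R(t)\le1$ on this interval. Thus $R(\ell_1)+R(\ell_2)-1$ is positive exactly when both $\ell_i$ are positive. Clearing the positive denominators gives an integer polynomial of degree $O(\log N)$ and norm $N^{O(\log N)}$. Apply (5). ∎

### 3.3 Bounds for Counting Functions

The last two results show that an exponential gap survives when the binary model is relaxed. We first free the activation functions and the output weights.

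**Theorem 7** *Let $1\le k<N$ and $\kappa=\min(k,N-k)$. Consider networks $\operatorname{sgn}\sum_{l=1}^Lg_l(w_l\cdot z)$, with $w_l\in\{\pm1\}^N$ and arbitrary real functions $g_l$. The least $L$ for which such a network computes $x_1\cdots x_k$ is exactly $2^\kappa$. With $w_l\in\{0,\pm1\}^N$, it is $1$.*

*Proof.* For $\sigma\in\{\pm1\}^\kappa$, set $y_i=\sigma_ix_i$ for $i\le\kappa$, and fix all other inputs at $1$. A unit with weights $(u,v)$ now has weight $u_i+\sigma_iv_i$ on $x_i$. These $\kappa$ weights are all nonzero for exactly one $\sigma$.

If $L<2^\kappa$, some $\sigma$ therefore makes every unit omit a variable. The sum of the units is then orthogonal to $x_1\cdots x_\kappa$. But a function whose sign is this parity has positive inner product with it. So $L\ge2^\kappa$.

Identity (4), used as in the derivation of (5), computes $x_1\cdots x_k$ with $2^k$ weight vectors. In the same way it computes $y_1\cdots y_n$ with $2^n$ weight vectors. Multiplying each unit of the latter network by

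$$z_1\cdots z_N=w_1\cdots w_N\,(-1)^{d(w,z)}$$

changes only its activation function and turns the sum into $x_1\cdots x_k$. Finally, this parity is a function of $x_1+\dots+x_k$, so one ternary unit suffices. ∎

We next keep threshold units but allow more weight levels, for example $\{\pm1,\pm3\}$.

**Theorem 8** *Fix a finite set $\mathcal A$ of nonzero integers and an odd prime $P$ dividing none of them. Let $N=2k$, and let*

$$\chi(x)=\cos\big(2\pi(x_1+\dots+x_k)/P\big),\qquad f=\operatorname{sgn}\chi .$$

*A ternary network computes $f$ with $O(N)$ hidden units. A network of the form (2), with $w_l\in\mathcal A^N$ and arbitrary thresholds, needs $2^{\Omega(N)}$.*

*Proof.* Any Boolean function of $x_1+\dots+x_k$ has a ternary network with $O(k)$ units, by the proof of Lemma 2.

For the lower bound we use the correlation method of Hajnal et al. (1993). Since $P$ is odd, $|\chi|\ge c>0$, with $c$ depending only on $P$. A network computing $f$ therefore has $\mathbb E[\chi\cdot(F-\frac12)]\ge c/2$ for uniform $z$.

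Let $\lambda$ be the maximum of $|\cos(a\theta\pm2\pi/P)\cos(b\theta)|$ over $a,b\in\mathcal A$, both signs and $\theta\in[0,2\pi]$. The value $1$ would require both arguments to be multiples of $\pi$, and hence $P\mid2b$. So $\lambda<1$. Pairing $x_i$ with $y_i$ gives

$$|\mathbb E[\chi\,e^{i\theta w\cdot z}]|\le\lambda^k$$

for all $\theta$ and all $w\in\mathcal A^N$. By Fourier inversion, the same bound holds with $1[w\cdot z=s]$ in place of the exponential. Each unit is a signed sum of $O(N)$ such indicators, and the constant term is covered by $\theta=0$. Hence $c/2\le O(NL)\lambda^k$. ∎

## 4 Discussions

The relationship between size and order has two consequences for networks with binary weights.

1) Comparable VC-dimensions do not imply comparable computing power. If each input is presented twice, a pair of binary weights acts as one ternary weight. For the VC-dimension one may choose samples of this form, so the use that Ji and Psaltis make of Littlestone's bound is unaffected. On the whole cube, however, Theorem 4 rules out a polynomial-size implementation of general DNF expressions.

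2) For a fixed function, the dependence of the exponent on the order comes from requiring the right answer on every input. Exact computation needs at least $c_fN^{D/2}$ units, while any fixed error tolerance brings this down to $O(\sqrt N)$.

The closest earlier results we know concern nearest-neighbor rules with Boolean anchors, which also cannot discard coordinates (Hajnal, Liu and Turán, 2022). DiCicco, Podolskii and Reichman (2024) showed that some CNF expressions of constant width need exponentially many such anchors, and that duplicating variables and adding constant inputs increases the power of that model. Their lower bound does not transfer to ours, since expressions of constant width have polynomial-size binary networks by (5).

Krause and Pudlák (1997) turned high order into a size lower bound by composing a function with a selector. In Theorem 2 the function is unchanged, and unused inputs take the place of the selector. Polynomial approximation of threshold units through noise was used in learning theory by Klivans, O'Donnell and Servedio (2004). Their approximation is in mean square, whereas Lemma 1 must hold pointwise.

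Two questions remain open. We have determined the best margin up to a constant, but for $D\ge2$ the size bounds in (1) differ by a factor of $N$. For example, the exclusive-or of two inputs needs between $\Omega(N)$ and $O(N^2)$ hidden units. We also do not know whether a superpolynomial lower bound for DNF expressions holds when the output weights are unrestricted, as it does for parity.
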